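# The Training Length of Coordinated Multicell Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract**—Base-stations in a time-division duplex (TDD) network can find the optimal coordinated beamformers over the air if they measure their uplink covariance matrices exactly. This paper asks how many pilot symbols coordination really takes. Consider a static network with $n$ single-antenna users, $M\ge2$ antennas per base-station, unit noise, channel norms at most one, and rate targets that beamforming can meet with total power $P$. The goal is to bring every user within $b$ bits of its target. The worst-case number of pilot symbols is shown to be $(1+o(1))M(\log P)/b$ when $\log(n\log P)\ll b\ll\log P$ and $n$ exceeds a fixed polynomial in $M(\log P)/b$. The achieving protocol uses in-cell channel knowledge and in-cell power commands, but no backhaul. The converse holds even for a central processor with adaptive, noiseless, two-way measurements. For a one-bit gap, $O((M+\log(n\log P))\log P)$ symbols suffice with no channel knowledge. In contrast, if users have two antennas and one stream each, and $M\ge3$, then any gap $\varepsilon\log P$ with $\varepsilon<1/2$ requires $\Omega(n^{1/5})$ symbols in the worst case at high power.

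**Index Terms**—Coordinated beamforming, pilot overhead, uplink-downlink duality, distributed algorithms, query complexity

## I. INTRODUCTION

A multicell network is usually optimized in two steps: the channels are estimated, and then the beamformers are computed. With orthogonal pilots, the first step takes one symbol per user, so the overhead is proportional to the size of the network.

Dahrouj and Yu [1] showed that a TDD network can avoid estimating the intercell channels. Each base-station measures its uplink covariance matrix and adjusts the powers of its own users, and this process leads to the jointly optimal beamformers. Their proof takes the covariances to be exact. They remark that estimation accuracy will affect the speed of the algorithm, but do not quantify the effect. This leaves open how many channel uses coordination consumes, and whether a backhaul would reduce that number.

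This paper answers both questions in the minimax sense at high signal-to-noise ratio. Let $T^*$ be the number of pilot symbols needed to bring all $n$ single-antenna users within $b$ bits of targets that are feasible with normalized total power $P$. For $M\ge2$ antennas per base-station, the main result is

$$T^*=(1+o(1))\,\frac{M\log P}{b}.\tag{1}$$

It holds when $\log(n\log P)\ll b\ll\log P$ and $n\ge CM^3((\log P)/b)^5$, where $C$ is an absolute constant.

The upper bound comes from a modification of the algorithm of [1] in which the cells exchange no messages. The lower bound allows one processor to control every transmitter and read every receiver without noise. Thus, in this regime, the leading term does not depend on the number of users, and unlimited backhaul does not reduce it. If even the in-cell channels are unknown, the upper bound holds with $M+1$ in place of $M$.

Two further results complement (1).

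1) For every $b>0$, a protocol with no channel knowledge and no backhaul meets the relaxed targets without exceeding the minimum power of the original problem. Its length grows only logarithmically with $n$.

2) For $b=\varepsilon\log P$ and large $P$, the worst-case training length becomes polynomial in $n$ after any one of three changes:
   - the pilots are sent in a fixed number $r$ of batches, and $\varepsilon<1/(r+4)$;
   - only the downlink is sounded, and $\varepsilon<1/2$;
   - users have two antennas and one stream each, $M\ge3$, and $\varepsilon<1/2$.

All results concern the problem of [1], namely finding one set of beamformers for static channels with interference treated as noise. The lower bounds use specially constructed networks and make no claim about typical fading. In-cell control messages are not counted as pilots. For constant $b$, the upper and lower bounds do not quite match.

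### A. Related Work

Duality-based algorithms for known channels are developed in [2], [3], [4], and the multicell TDD implementation in [1]. Power control from noisy measurements is analyzed asymptotically in [5]. The pilot overhead of joint transmission and reception is studied in [6] under statistical channel models.

The closest earlier work is the bi-directional training of Shi, Berry and Honig [7]; see also the survey [8]. In [7], filters are fitted by least squares to simultaneously transmitted pilots. Simulations there show a tradeoff between the number of iterations and the pilots per iteration, and the analysis is left open. To the author's knowledge, no earlier work gives matching bounds on the total number of pilots.

The algorithms here use the least-squares training of [7], the interference functions of Yates [9], and the sample covariance distributions of [10], [11]. Limiting the growth of powers in order to protect satisfied users is the idea of Bambos, Chen and Pottie [12]. The conversion of uplink to downlink powers in Theorem 3 is a finite-power analogue of the duality in [13].

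The main technical contribution is the converse. A pilot symbol is a matrix-vector query in the sense of Sun, Woodruff, Yang and Zhang [14], who show that a small perturbation of a rank-deficient matrix is hard to detect. The hidden chain and the step-by-step comparison of distributions follow lower bounds for pointer chasing [15] and parallel optimization [16]. Bounds of the form dimension times depth also arise in derivative-free optimization [17]. The new ingredient is Lemma 1, which charges a full $M$ symbols to each link of the chain even though all cells are sounded at once.

For multi-antenna users, duality persists [18], but optimal design is NP-hard [19]. The obstruction proved here holds with unlimited computation.

### B. Organization

Section II defines the training problem. Section III proves the lower bounds, and Section IV gives the distributed algorithms. Section V compares the two. Section VI concludes.

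*Notations:* Logarithms are to base 2, $[F]=\{1,\dots,F\}$, and $\mathbf e_m$ is the $m$th standard basis vector. Matrices carry the inner product $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^H\mathbf B)$ and the associated norm.

## II. PROBLEM FORMULATION

### A. System Model

There are $n$ single-antenna users, assigned in any way to base-stations with $M$ antennas each. Let $\mathbf h_{k,l}\in\mathbb C^M$ be the channel between user $l$ and the base-station that serves user $k$. The noise is $\mathcal{CN}(0,1)$ at every antenna, and $\|\mathbf h_{k,l}\|\le1$. With beamformers $\mathbf w_k$, the downlink signal-to-interference-and-noise ratio (SINR) of user $k$ is

$$\Gamma_k=\frac{|\mathbf h_{k,k}^H\mathbf w_k|^2}{1+\sum_{l\ne k}|\mathbf h_{l,k}^H\mathbf w_l|^2}.$$

Given targets $\gamma_k\ge0$, let $P^*$ be the minimum of $\sum_k\|\mathbf w_k\|^2$ subject to $\Gamma_k\ge\gamma_k$ for all $k$. A budget $P\ge2$ is given, and the network is *feasible* if $P^*\le P$. A set of beamformers is *$b$-accurate*, for $b>0$, if

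$$\sum_k\|\mathbf w_k\|^2\le P,\qquad \log(1+\Gamma_k)\ge\log(1+\gamma_k)-b\quad\text{for all }k.$$

### B. Training Problem

A *pilot symbol* is one use of the whole network in one direction. In an uplink symbol, each user $l$ sends a scalar $x_l$, and the base-station of user $k$ receives $\sum_l\mathbf h_{k,l}x_l$ plus noise. In a downlink symbol, the base-stations send arbitrary vectors and the users listen.

In a *local protocol*, each base-station knows the global parameters and the targets and pilot sequences of its own users. It observes only its own noisy signal. Once per round of pilots, it may exchange one number with each of its users over an error-free control channel. No messages pass between cells. The protocol is *informed* if each base-station also knows $\mathbf h_{k,k}$ for its users, as in [1]. Otherwise it is *blind*.

In a *centralized protocol*, one randomized processor knows the assignment, the targets and all $\mathbf h_{k,k}$. It observes every received signal without noise. It chooses the direction and the transmitted signals of each symbol adaptively, with no power limit. Such a processor can simulate any local protocol.

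A protocol *succeeds* if its output is $b$-accurate with probability at least $3/4$ on every feasible network. Define $T^*=T^*(n,M,P,b)$ as the least $T$ for which some centralized protocol with at most $T$ symbols succeeds.

### C. Motivating Example

Suppose that a two-antenna base-station interferes with two out-of-cell users and can null only one. The right choice depends on which user is more costly to disturb. A user is costly if its own base-station, in raising its power, must disturb another costly user. The choice therefore depends on a chain of cells.

Relaxing every target by $b$ bits reduces the cost by a factor of about $2^b$ per link, so about $(\log P)/b$ links matter. Testing whether a base-station can avoid a given set of users takes about $M$ symbols. This suggests (1). The difficulty is to show that a central processor cannot examine the links in parallel.

## III. LOWER BOUNDS FOR MULTICELL TRAINING

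### A. Hiding a Path in Gaussian Matrices

Fix integers $T\ge M\ge2$ and $L\ge1$, and put

$$F=400LT,\qquad \theta=\frac1{13FM},\qquad \Lambda=\frac{(2FM)^2}{\theta},\qquad \tau=\frac1{100L\Lambda}.$$

As shown in the Appendix, there are unit vectors $\mathbf v_1,\dots,\mathbf v_F\in\mathbb C^M$ such that

$$\max_{j\in\mathcal J}|\mathbf v_j^H\mathbf y|\ge\theta\|\mathbf y\|\quad\text{for all }\mathbf y\text{ and all }\mathcal J\subseteq[F]\text{ with }|\mathcal J|=2M.\tag{2}$$

Consider $F^2\times FM$ matrices whose rows are labelled by pairs $(i,j)\in[F]^2$ and whose columns form $F$ blocks of size $M$. Let $\mathbf E_{ij}$ contain $\mathbf v_j^H$ in block $i$ of row $(i,j)$, and zeros elsewhere. These matrices are orthonormal. Let $\Pi$ be the projection onto the orthogonal complement of their span. A *mask* is the image under $\Pi$ of a matrix with independent $\mathcal{CN}(0,1)$ entries.

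A *probe* of a matrix $\mathbf W$ asks for a product $\mathbf W\mathbf x$ or $\mathbf u^H\mathbf W$. A list of $q$ probes reveals $\langle\boldsymbol\Phi,\mathbf W\rangle$ for all $\boldsymbol\Phi$ in a space $\mathcal Q$. This space is spanned by the matrices $\mathbf a\mathbf x^H$ and $\mathbf u\mathbf a^H$, with $\mathbf x,\mathbf u$ from the list and $\mathbf a$ arbitrary. Every member of $\mathcal Q$ has rank at most $q$.

The list *exposes* row $(i,j)$ if

$$|\langle\boldsymbol\Phi,\mathbf E_{ij}\rangle|>\Lambda\|\Pi\boldsymbol\Phi\|\quad\text{for some }\boldsymbol\Phi\in\mathcal Q.$$

Block $i$ is *ripe* for the list if, after some $M-1$ probes are appended, at least $2M$ of the rows $(i,\cdot)$ are exposed.

*Lemma 1:* At most $q$ blocks are ripe for any list of $q$ probes.

*Proof:* Suppose that $s\ge1$ blocks are ripe, and append the $M-1$ probes for each of them. The longer list exposes $2M$ rows for each ripe block. Index these $K=2Ms$ rows by $\kappa$. In the enlarged space, choose $\boldsymbol\Phi_\kappa$ with $\langle\mathbf E_\kappa,\boldsymbol\Phi_\kappa\rangle=1$ and $\|\Pi\boldsymbol\Phi_\kappa\|<1/\Lambda$.

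Let $\boldsymbol\Phi=\sum_\kappa\zeta_\kappa\boldsymbol\Phi_\kappa$, with the $\zeta_\kappa$ independent and uniform on the unit disc. Conditioning on the other coefficients shows that $|\langle\mathbf E_\kappa,\boldsymbol\Phi\rangle|<1/K$ has probability at most $1/K^2$. Hence some choice of coefficients gives

$$|\langle\mathbf E_\kappa,\boldsymbol\Phi\rangle|\ge1/K\ \text{ for all }\kappa,\qquad \|\Pi\boldsymbol\Phi\|<K/\Lambda\le\theta/K.$$

The matrix $\mathbf D=\boldsymbol\Phi-\Pi\boldsymbol\Phi=\sum_{i,j}\langle\mathbf E_{ij},\boldsymbol\Phi\rangle\mathbf E_{ij}$ is block diagonal. By (2), $\|\mathbf D\mathbf y\|\ge(\theta/K)\|\mathbf y\|$ for every $\mathbf y$ supported on the ripe blocks. So $\boldsymbol\Phi$ is injective on a space of dimension $sM$. Its rank is at most $q+s(M-1)$, which gives $s\le q$. ∎

The next lemma, proved in the Appendix, says that a small change in an unexposed row cannot be detected.

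*Lemma 2:* Let $\mathbf W$ be a mask. Suppose that an adaptive procedure with a bounded number of probes exposes row $(i,j)$ with probability $p$ when run on $\mathbf W$. Then the laws of its answers on $\mathbf W$ and on $\mathbf W+\tau\mathbf E_{ij}$ differ by at most $p+\tau\Lambda$ in total variation.

Now let $j_0=1$, and draw $j_1,\dots,j_L$ independently and uniformly from $[F]$. With independent masks $\mathbf W_t^0$, define

$$\mathbf W_t=\mathbf W_t^0+\tau\mathbf E_{j_{t-1}j_t},\qquad t=1,\dots,L.\tag{3}$$

In each *step*, a randomized procedure applies one probe to each $\mathbf W_t$.

*Lemma 3:* Let $0\le q_1\le\dots\le q_L\le T$ with $q_1<M$. Suppose that, for each $\ell\ge2$, the probes of the first $\max(0,q_\ell-M+1)$ steps are determined by the procedure's coins and the answers of the first $q_{\ell-1}$ steps. Then any guess of the parity of $j_L$ made after $q_L$ steps is correct with probability at most $0.52$.

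*Proof:* Let $\mathbb P_\ell$ be the law obtained by keeping the perturbation in (3) only for $t\le\ell$. Let $d_\ell$ be the total variation distance between $\mathbb P_\ell$ and $\mathbb P_{\ell-1}$, restricted to the coins, the path $(j_t)$ and the answers of the first $q_\ell$ steps.

Condition on the coins, the path and all matrices other than $\mathbf W_\ell$. Lemma 2 then gives $d_\ell\le p_\ell+\tau\Lambda$, where $p_\ell$ is the $\mathbb P_{\ell-1}$-probability that the first $q_\ell$ probes of $\mathbf W_\ell$ expose row $(j_{\ell-1},j_\ell)$.

Let $\mathcal R_\ell$ be the event that block $j_{\ell-1}$ is ripe for the first $\max(0,q_\ell-M+1)$ probes of $\mathbf W_\ell$. Outside this event, fewer than $2M$ rows $(j_{\ell-1},\cdot)$ are exposed after $q_\ell$ steps. Under $\mathbb P_{\ell-1}$, the index $j_\ell$ is independent of $j_{\ell-1}$ and the probes. Thus
$$p_\ell\le\mathbb P_{\ell-1}(\mathcal R_\ell)+2M/F.$$

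By Lemma 1, $\mathcal R_1$ is empty. For $\ell\ge2$, the event $\mathcal R_\ell$ depends only on the coins, the path and the first $q_{\ell-1}$ steps. Under $\mathbb P_{\ell-2}$, the index $j_{\ell-1}$ is independent of the probes. Lemma 1 therefore gives
$$\mathbb P_{\ell-1}(\mathcal R_\ell)\le d_{\ell-1}+\mathbb P_{\ell-2}(\mathcal R_\ell)\le d_{\ell-1}+T/F.$$

It follows that $d_L\le L(3T/F+\tau\Lambda)<0.02$. Under $\mathbb P_{L-1}$, the guess is correct with probability $1/2$, because $F$ is even. ∎

### B. Minimum Training Length

*Theorem 1:* There is an absolute constant $C$ such that, for all integers $M\ge2$ and $L\ge1$ and all $b>0$, the conditions

$$n\ge CM^3L^5,\qquad \log P\ge(L+3)\big(b+C\log(ML)\big)$$

imply $T^*\ge ML$.

*Proof:* We embed (3) in a network whose $b$-accurate beamformers reveal the parity of $j_L$. The parameter $T\ge M$ is kept general for later use. Put

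$$X=100LF^3M,\quad Y=M(1+X/\tau^2),\quad Z=8X^4Y,\quad \gamma=2^{b+1},\quad g=\frac1{8X^4\gamma},$$

so that $Z\le(LT)^{O(1)}$. Assume

$$P\ge(Z\gamma)^{L+3}.\tag{4}$$

*1) The network.* Every cell has one user. There are layers $t=0,\dots,L$ and one terminal cell. Each layer has locations $(j,m)\in[F]\times[M]$, and the $M$ locations with the same $j$ form *group* $j$. Group $j_t$ of layer $t$ is called *sensitive*. Users at the same location have the same intercell channels. All channels not listed below are zero.

Layer 0 has one user per location. Its direct channel is $\sqrt{6M\gamma/P}\,\mathbf e_2$ in group $1$, and $\mathbf e_2$ in the other groups.

For $t\ge1$, location $(j,m)$ of layer $t$ has $F$ users, labelled $(t;i,j,m)$ with $i\in[F]$. Each has direct channel $\mathbf e_2$. The channels from its base-station to the locations of layer $t-1$ are the columns of $\sqrt g\,\mathbf G_{t,i,j}$, where $\mathbf G_{t,i,j}$ is the following $M\times FM$ matrix:

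- Its first row is row $(i,j)$ of $\mathbf W_t$.
- Its other rows vanish outside block $i$. In block $i$ they form a fixed $(M-1)\times M$ matrix $\mathbf U_j$ with orthonormal rows and $\mathbf U_j\mathbf v_j=\mathbf 0$.

The terminal cell has direct channel $(\mathbf e_1+\mathbf e_2)/\sqrt2$. Its base-station reaches the odd groups of layer $L$ through $\sqrt g\,\mathbf e_1$, and the even groups through $\sqrt g\,\mathbf e_2$. The terminal user has target $P/6$, and all other users have target $\gamma$.

The number of users is at most $3LF^2M=O(ML^3T^2)$, which is at most $X$. Isolated users with zero targets may be added to reach $n$.

Block $i$ of row $(i,j)$ of $\mathbf W_t^0$ equals $\mathbf z^H\mathbf U_j$ for a standard Gaussian vector $\mathbf z=\mathbf z_{t,i,j}\in\mathbb C^{M-1}$. Call the draw *regular* if every row of every mask has squared norm at most $X$, and every $\mathbf z$ has $|z_1|^2\ge1/X$. Markov's inequality and the bound $\Pr(|z_1|^2<x)\le x$ show that this has probability at least $0.98$. For a regular draw, each $\mathbf G_{t,i,j}$ has squared spectral norm at most $2X$, so all channels have norm at most one.

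*2) Regular networks are feasible.* Give received signal power $2\gamma$ to the users in sensitive groups. Give $S=P/(6X^3)\ge2\gamma$ to the other users in the layers.

If $i=j_{t-1}$ and $j\ne j_t$, the base-station of $(t;i,j,m)$ transmits along $(1,-\mathbf z)$. This nulls group $i$ and takes power at most $2X^2S$. All other base-stations in the layers transmit along $\mathbf e_2$, which for $t\ge1$ disturbs only group $i$. The terminal base-station puts power $P/3$ on whichever of its first two antennas misses group $j_L$, and so meets its target.

The sensitive cells of layer 0 use total power $P/3$. The remaining cells in the layers use at most $2X^3S=P/3$.

A sensitive location in layer $t-1$ is disturbed only by the $M$ base-stations with $(i,j)=(j_{t-1},j_t)$. Its interference is at most $2M\gamma g\le1$. The sensitive locations in layer $L$ receive no interference. Any other location receives at most $g\cdot2X\cdot2X^3S=S/(2\gamma)$. Hence all targets are met.

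*3) Accurate beamformers reveal the parity.* Consider a base-station with $(i,j)=(j_{t-1},j_t)$ in a regular network, and write its beamformer as $\mathbf w=(w_1,\mathbf w')$. The interference that it causes, summed over the locations of group $j_{t-1}$, is

$$g\big(\tau^2|w_1|^2+\|w_1\mathbf z+\mathbf w'\|^2\big).$$

Its signal power is $|w_2|^2$, and $|w_2|\le\|w_1\mathbf z+\mathbf w'\|+\sqrt X|w_1|$. By the Cauchy–Schwarz inequality, some sensitive location in layer $t-1$ receives interference at least

$$(g/Y)\,|w_2|^2.\tag{5}$$

Suppose that the beamformers are $b$-accurate. Every user in the layers then has SINR at least one, so its signal power is at least its interference. The terminal user has SINR at least $P/(6\gamma)$. The stronger of the first two terminal antennas therefore carries power at least $P/(12\gamma)$.

If that antenna reaches group $j_L$, then $L$ applications of (5) show that some sensitive user in layer 0 receives interference at least $(g/Y)^LgP/(12\gamma)$. The signal power of this user is at most $6M\gamma$. Thus

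$$P\le72M\gamma^2Y^L(8X^4\gamma)^{L+1}<(Z\gamma)^{L+3},$$

contrary to (4). The stronger antenna must therefore miss group $j_L$, and this determines the parity of $j_L$.

*4) Counting symbols.* The targets and direct channels do not depend on the draw. In an uplink symbol, all received signals are known functions of the products $\mathbf W_t\mathbf x_t$, where $\mathbf x_t$ lists the sums of the signals sent from the locations of layer $t-1$. In a downlink symbol, they are known functions of the products $\mathbf u_t^H\mathbf W_t$, where $\mathbf u_t$ lists the first-antenna signals of layer $t$, summed over $m$. Each symbol is thus one step in Lemma 3.

A successful protocol guesses the parity with probability at least $0.98\cdot\frac34>0.52$. Take $T=ML$ and $q_\ell=\ell M-1$. Since $q_\ell-M+1=q_{\ell-1}+1$, every adaptive protocol satisfies the hypothesis of Lemma 3. Hence $ML-1$ symbols do not suffice. For large enough $C$, the assumptions of the theorem provide the required number of users and imply (4). ∎

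Since each cell above has one user, dirty-paper coding within cells does not affect the bound.

### C. Restricted Training and Multi-Antenna Users

A protocol *uses $r$ batches* if its symbols are divided into $r$ consecutive batches of fixed lengths, and the signals of each batch depend only on its coins and on observations from earlier batches.

*Theorem 2:* For an absolute constant $C$, the following statements hold for centralized protocols.

1) Let $T\ge M\ge2$, $n\ge CMr^3T^2$ and $\log P\ge(r+4)(b+C\log n)$. No protocol with $T$ symbols in $r$ batches succeeds.

2) Let $M,n\ge2$ and $\log P\ge2b+C\log n$. A successful protocol that uses only downlink symbols needs at least $n-1$ of them.

3) Suppose that each user has two antennas and receives one stream, and that all channel matrices have spectral norm at most one. Let $M\ge3$, $n\ge C$ and $\log P\ge2b+C\log n$. A successful protocol needs at least $n^{1/5}/C$ symbols, even if the optimal linear receivers are supplied to the users afterwards.

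*Proof:* 1) Use the network of Theorem 1 with $L=r+1$. Apply Lemma 3 with $q_\ell$ equal to the total length of the first $\ell-1$ batches.

2) Take $n$ single-user cells with direct channels $\mathbf e_2$, and put $X=100n$. Base-station $k\ge2$ interferes only with user 1, through the channel $(\mathbf e_1+\bar z_k\mathbf e_2)/\sqrt X$. The $z_k$ are independent $\mathcal{CN}(0,1)$. With probability at least $0.99$, all $1+|z_k|^2$ are at most $X$. The channels then have norm at most one, and zero-forcing achieves the common target $\gamma=P/(nX)$.

Each downlink symbol reveals one linear function of $(z_2,\dots,z_n)$. After at most $n-2$ symbols, the conditional law of this vector is Gaussian, and its covariance is a nonzero orthogonal projection. Some $z_k$ thus has conditional variance at least $1/n$. With probability at least $0.99$, the beamformer $\mathbf w$ of that cell causes interference

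$$|w_1+z_kw_2|^2/X\ \ge\ |w_2|^2/(100nX).$$

Accuracy requires SINR at least $\gamma'=2^{-b-1}\gamma$ at users $k$ and $1$. This forces $P\ge\gamma'^2/(100nX)$, that is, $P\le400n^3X^34^b$, contrary to the hypothesis.

3) Start from the network of Theorem 1 built for two base-station antennas, with $T=2L$. Take $L$ as large as $n$ permits, so that $L=\Omega(n^{1/5})$. Reset $g=1/(2X)$, and give every user the target $\gamma=P/(2X^3)$.

Each user now has an *open* antenna, which receives the intercell signals, and a *shielded* antenna, which receives the original direct link. A third base-station antenna reaches only the open antenna of its own user, with unit gain. In the sensitive cells of layer 0, delete the original direct link. Any further base-station antennas are disconnected.

For a regular draw, let the sensitive cells of layer 0 and the cells with $(i,j)=(j_{t-1},j_t)$ use the third antenna. Let all other cells use their earlier directions, with signal power $\gamma$. Sensitive locations receive no interference, and the total power is at most $2X^3\gamma=P$. The network is therefore feasible.

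With the optimal receiver, the SINR of a user is $S_{\rm sh}+S_{\rm op}/(1+I)$. Here $S_{\rm sh}$ and $S_{\rm op}\le P$ are the signal powers at its two antennas, and $I$ is the interference at its location. Accuracy requires SINR at least $2\gamma'$, where $\gamma'=2^{-b-2}\gamma$. So $I\ge P/\gamma'$ forces $S_{\rm sh}\ge\gamma'$.

The hypothesis on $P$ gives $g\gamma'/Y\ge P/\gamma'$. By (5), if $I\ge P/\gamma'$ at a sensitive location in layer $t\ge1$, the same holds at a sensitive location in layer $t-1$. It cannot hold in layer 0, where the sensitive users have $S_{\rm sh}=0$.

The stronger of the first two terminal antennas has power at least $\gamma'$, provided that the terminal cell is given no third-antenna link; we adopt this convention. That antenna must therefore miss group $j_L$. Each symbol is still one step in Lemma 3, so at least $2L$ symbols are needed. ∎

## IV. DISTRIBUTED TRAINING

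Users with $1+\gamma_k\le2^b$ already meet their relaxed targets and are switched off. In this section, indices range over the remaining users.

We use uplink-downlink duality in the following form [1], [2], [3]. Fix unit vectors as downlink beam directions and as uplink receivers. A set of positive SINR targets is achievable with total power at most $Q$ in one direction if and only if it is in the other.

At uplink powers $\boldsymbol\lambda$, the best SINR of user $k$ is $s_k=\lambda_k/J_k(\boldsymbol\lambda)$, where

$$J_k(\boldsymbol\lambda)=\min_{\mathbf f^H\mathbf h_{k,k}=1}\Big(\|\mathbf f\|^2+\sum_{l\ne k}\lambda_l|\mathbf f^H\mathbf h_{k,l}|^2\Big)\ \ge1.\tag{6}$$

By duality, a feasible network has powers $\boldsymbol\lambda^*$ with $\sum_k\lambda_k^*\le P^*$ and $\lambda_k^*\ge\gamma_kJ_k(\boldsymbol\lambda^*)\ge\gamma_k$.

### A. Power Update With Limited Growth

The iteration of [1] is modified so that no power grows by more than a factor $\rho>1$ per round. Given an estimate $\hat S_k$ of $1+s_k$, set

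$$\lambda_k\leftarrow\varphi_k\lambda_k,\qquad \varphi_k=\min\Big\{\rho,\ \max\Big\{1,\frac{1+\gamma_k}{\hat S_k}\Big\}\Big\}.\tag{7}$$

*Lemma 4:* Let the $J_k$ be any positive nondecreasing functions with $J_k(\rho\boldsymbol\lambda)\le\rho J_k(\boldsymbol\lambda)$, and put $s_k=\lambda_k/J_k(\boldsymbol\lambda)$. Suppose that $\lambda_k^*\ge\gamma_kJ_k(\boldsymbol\lambda^*)$ and $0<\lambda_0\le\lambda_k^*\le P$ for all $k$. Start round 1 with all powers equal to $\lambda_0$, and assume that every estimate satisfies

$$1+s_k\le\hat S_k\le A(1+s_k).\tag{8}$$

Then $\boldsymbol\lambda\le\boldsymbol\lambda^*$ in every round. If $\rho^R\lambda_0\ge P$, then $1+s_k\ge(1+\gamma_k)/(A\rho)$ for all $k$ in round $R$.

*Proof:* If $\varphi_k>1$, then $s_k<\gamma_k$ and $\varphi_k\le(1+\gamma_k)/(1+s_k)\le\gamma_k/s_k$. The new power is then at most $\gamma_kJ_k(\boldsymbol\lambda)$. The first claim follows by induction.

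No $J_k$ grows by more than a factor $\rho$ in one round, so the next SINR satisfies $s_k'\ge(\varphi_k/\rho)s_k$. Thus an update with $\varphi_k=\rho$ does not decrease $s_k$. An update with $\varphi_k<\rho$ has $\varphi_k\ge(1+\gamma_k)/\hat S_k$, and gives

$$1+s_k'\ge\frac{\varphi_k}{\rho}(1+s_k)\ge\frac{1+\gamma_k}{A\rho}.$$

This proves the second claim unless all $R-1$ updates of user $k$ equal $\rho$. In that case $\lambda_k\ge P/\rho\ge\lambda_k^*/\rho$ in round $R$, so $s_k\ge\gamma_k/\rho$, which also suffices. ∎

### B. Estimation From Random Pilots

The following classical fact [10], [11] is proved in the Appendix. Its distributions do not depend on the channels.

*Lemma 5:* Let $(x,\mathbf y)\in\mathbb C\times\mathbb C^d$ be circularly symmetric Gaussian with nonsingular covariance. Let $e$ be the minimum mean squared error (MSE) in predicting $x$ from $\mathbf y$. Fit a linear predictor by least squares to $d+a$ independent samples, where $a\ge1$. The residual sum of squares $\hat e$ is distributed as $e\xi_1$, and the MSE of the fitted predictor as $e(1+\xi_2/\xi_3)$. Here $\xi_1,\xi_2,\xi_3$ are independent unit-scale gamma variables of shapes $a$, $d$ and $a+1$.

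Fix thresholds $a_-<a_+$ and $B>1$, and put $A=a_+/a_-$. A fit is *good* if $a_-\le\hat e/e\le a_+$ and its MSE is at most $Be$.

In each uplink symbol, user $k$ sends $\sqrt{\lambda_k}x_k$ with a fresh $x_k\sim\mathcal{CN}(0,1)$. Its base-station processes the received vector $\mathbf y$ in one of two ways.

- *Blind, with $M+a$ symbols per round.* Regress $x_k$ on $\mathbf y$, so that $e=1/(1+s_k)$. Let $\mathbf f_k$ be the fitted filter, and set $\hat S_k=a_+/\hat e$.
- *Informed, with $M-1+a$ symbols per round.* Form $\mathbf y'=\mathbf y-\sqrt{\lambda_k}\mathbf h_{k,k}x_k$. Regress $\mathbf h_{k,k}^H\mathbf y'/\|\mathbf h_{k,k}\|^2$ on the $M-1$ components of $\mathbf y'$ orthogonal to $\mathbf h_{k,k}$. The prediction error has the form $\mathbf f^H\mathbf y'$ with $\mathbf f^H\mathbf h_{k,k}=1$, so $e=J_k(\boldsymbol\lambda)$ by (6). Set $\mathbf f_k=\mathbf f/\sqrt{\lambda_k}$ and $\hat S_k=1+a_+\lambda_k/\hat e$.

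In both cases a good fit satisfies (8). The MSE of $\mathbf f_k^H\mathbf y$ as an estimate of $x_k$ is

$$\big|1-\sqrt{\lambda_k}\,\mathbf f_k^H\mathbf h_{k,k}\big|^2+\|\mathbf f_k\|^2+\sum_{l\ne k}\lambda_l|\mathbf f_k^H\mathbf h_{k,l}|^2.\tag{9}$$

For a good fit, this is at most $B/(1+s_k)$ in the blind case and at most $B/s_k$ in the informed case.

### C. Uplink Training Algorithm

For a failure probability $\delta\in(0,1)$, define

$$\eta=\frac{\delta}{3n\lceil\log P\rceil},\qquad b_0=\log\frac{32nM}{\eta^3}.$$

Assume $b\ge b_0+1$. Use $a=1$, $a_-=\eta$, $a_+=1/\eta$, $B=2M/\eta$ and $\rho=2^{b-b_0}$, so that $16nAB\rho=2^b$. The algorithm has three steps.

1) Start all users at uplink power $1$.

2) Run $R=\lceil(\log P)/(b-b_0)\rceil$ rounds of pilots, applying (7) between rounds.

3) With the filters of round $R$, output $\mathbf w_k=\sqrt{P/(n\mu_k)}\,\mathbf f_k$, where $\mu_k=2AB\rho/(1+\gamma_k)$.

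*Theorem 3:* Let $b\ge b_0+1$. On every feasible network, this local protocol is $b$-accurate with probability at least $1-\delta$. It uses $MR$ symbols if informed, and $(M+1)R$ symbols if blind.

*Proof:* Condition on the preceding rounds. For $a=1$, the variable $\xi_1$ is exponential and $\mathbb E[\xi_2/\xi_3]=d\le M$. Each fit is therefore good with probability at least $1-3\eta$. Since $R\le\lceil\log P\rceil$, all fits are good with probability at least $1-\delta$. Assume that they are.

By Lemma 4, in round $R$ we have $\lambda_k\le P$ and $1+s_k\ge(1+\gamma_k)/(A\rho)\ge2$. Hence (9) is at most $\mu_k$, and $\mu_k<1/(8n)$. Its three terms give, respectively,

$$|\mathbf h_{k,k}^H\mathbf w_k|^2\ge\frac{P}{4n\mu_k\lambda_k},\qquad \|\mathbf w_k\|^2\le\frac Pn,\qquad |\mathbf h_{k,l}^H\mathbf w_k|^2\le\frac{P}{n\lambda_l}\quad(l\ne k).$$

The total power is at most $P$. The interference plus noise at user $k$ is at most $1+P/\lambda_k\le2P/\lambda_k$. Thus $\Gamma_k\ge1/(8n\mu_k)=2^{-b}(1+\gamma_k)$. ∎

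### D. Two-Way Training for Small Gaps

Adding a downlink power control phase, as in [1], [20], removes the restriction on $b$.

*Theorem 4:* Let $b>0$, $\delta\in(0,1)$, $\beta=\min(b,1)$ and $R=\lceil5\log(4P/\beta)/b\rceil$. There is a blind local protocol using

$$O\!\left(\Big(\frac M\beta+\frac{\log(2nR/\delta)}{\beta^2}\Big)R\right)$$

symbols with the following guarantee. On every feasible network, with probability at least $1-\delta$, its output is $b$-accurate and has total power at most $P^*$.

*Proof:* Set $\rho=2^{b/5}$, $A=B=2^{\beta/5}$, $a_\pm=2^{\pm\beta/10}a$ and $\lambda_0=\beta/4$. Chernoff bounds give, for an absolute $c>0$ and all $x>0$,

$$\Pr(\xi_1\notin[a_-,a_+])\le2\exp(-ca\beta^2),\qquad \Pr(\xi_3<a/2)\le\exp(-ca),$$
$$\Pr(\xi_2>2M+2x)\le\exp(-x).$$

Let $a$ be a sufficiently large constant multiple of $M/\beta+\log(2nR/\delta)/\beta^2$, rounded up. Then $2nR$ fits are all good with probability at least $1-\delta$. Assume that they are.

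Run $R$ blind uplink rounds, starting from $\lambda_0$. The SINR of a linear filter is at least its inverse MSE minus one. By Lemma 4, the final filters therefore achieve uplink SINRs of at least

$$\gamma_k'=\frac{1+\gamma_k}{AB\rho}-1\ \ge\ 2^{2b/5}-1\ \ge\ \lambda_0$$

with total power at most $P^*$. By duality, the directions $\mathbf u_k=\mathbf f_k/\|\mathbf f_k\|$ achieve these targets in the downlink with powers $\mathbf p^*$, where $\sum_kp_k^*\le P^*$ and $p_k^*\ge\gamma_k'$.

Now run $R$ downlink rounds of $a+1$ symbols. Send independent Gaussian pilots along the $\mathbf u_k$, starting from power $\lambda_0$. Each user regresses its pilot on its received scalar and reports $\hat S_k=a_+/\hat e$. Its base-station applies (7) with target $\gamma_k'$. Lemma 4 applies with

$$J_k(\mathbf p)=\frac{1+\sum_{l\ne k}p_l|\mathbf h_{l,k}^H\mathbf u_l|^2}{|\mathbf h_{k,k}^H\mathbf u_k|^2}.$$

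The beamformers $\sqrt{p_k}\,\mathbf u_k$ of the last round satisfy $\mathbf p\le\mathbf p^*$ and $1+\Gamma_k\ge(1+\gamma_k)/(A^2B\rho^2)\ge2^{-b}(1+\gamma_k)$. ∎

## V. COMPARISON OF THE BOUNDS

*Corollary 1:* Let $M\ge2$, and let $C$ be the constant of Theorem 1.

1) Suppose that $b/\log(n\log P)\to\infty$, $(\log P)/b\to\infty$ and $n\ge CM^3((\log P)/b)^5$. Then (1) holds, and an informed local protocol attains it.

2) Fix $M$, $\varepsilon\in(0,1)$ and $n\ge CM^3\varepsilon^{-5}$, and let $b=\varepsilon\log P$. For all sufficiently large $P$,
$$M(1/\varepsilon-4)\le T^*\le M(1/\varepsilon+1).$$

3) Let $b=1$, $CM^3\log^5P\le n\le(M\log P)^{O(1)}$ and $(\log P)/\log M\to\infty$. Then
$$\Omega\Big(\frac{M\log P}{\log(M\log P)}\Big)\le T^*\le O\big((M+\log\log P)\log P\big).$$

*Proof:* For the upper bounds, take $\delta=1/4$. Theorem 3 covers the first two cases, where $b_0=o(b)$. Theorem 4 covers the third.

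For the lower bounds, apply Theorem 1 with $L$ equal to

$$\Big\lfloor\frac{\log P}{b+C\log n}\Big\rfloor-3,\qquad \lceil1/\varepsilon\rceil-4,\qquad \Big\lfloor\frac{\log P}{1+C\log(M\log P)}\Big\rfloor-3,$$

respectively. The second lower bound is trivial when this value of $L$ is not positive. ∎

The second statement can be read in terms of degrees of freedom. In a large network, $T\gg M$ pilot symbols leave a worst-case loss of about $M/T$ degrees of freedom per user, relative to coordinated beamforming with known channels.

## VI. CONCLUSION

This paper determines the leading term of the worst-case training length of coordinated beamforming for large networks of single-antenna users, when the allowed gap lies well between $\log(n\log P)$ and $\log P$. In that regime, the implicit coordination of [1], with random pilots and limited power growth, is asymptotically as fast as any centralized method. Adaptive pilots, uplink sounding and the single-antenna assumption are each necessary for the overhead to be independent of network size.

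For a constant gap, the bounds in Corollary 1 still differ by factors logarithmic in $M\log P$. The exact order there remains open, as does the training length under specific fading distributions.

## APPENDIX

*Proof of (2):* Choose the $\mathbf v_j$ independently and uniformly on the unit sphere. Take a $\theta$-net of the sphere with at most $(3/\theta)^{2M}$ points. If (2) fails, some net point $\mathbf y$ has $|\mathbf v_j^H\mathbf y|<2\theta$ for $2M$ indices $j$. Each such inequality has probability at most $4M\theta^2$. The probability of failure is therefore at most

$$(3/\theta)^{2M}F^{2M}(4M\theta^2)^{2M}=(12/13)^{2M}<1.\qquad∎$$

*Proof of Lemma 2:* Write $\mathbf E=\mathbf E_{ij}$. Stop the procedure just before the first probe that would expose row $(i,j)$. Throughout the stopped procedure,

$$|\langle\boldsymbol\Phi,\mathbf E\rangle|\le\Lambda\|\Pi\boldsymbol\Phi\|\quad\text{for all }\boldsymbol\Phi\in\mathcal Q.\tag{10}$$

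Split each probe into scalar measurements. Apply Gram–Schmidt to them with respect to $\langle\Pi\cdot,\Pi\cdot\rangle$, which does not change the information received. A resulting measurement with $\Pi\boldsymbol\Phi=\mathbf 0$ returns zero under both laws, by (10). Normalize the others to $\boldsymbol\Phi_1,\boldsymbol\Phi_2,\dots$, so that the $\Pi\boldsymbol\Phi_\nu$ are orthonormal. Put $c_\nu=\langle\boldsymbol\Phi_\nu,\mathbf E\rangle$.

Given the past, the $\nu$th answer is $\mathcal{CN}(0,1)$ on $\mathbf W$ and $\mathcal{CN}(\tau c_\nu,1)$ on $\mathbf W+\tau\mathbf E$. Applying (10) to $\sum_\nu c_\nu\boldsymbol\Phi_\nu$ gives $\sum_\nu|c_\nu|^2\le\Lambda^2$ on every run. By the chain rule, the relative entropy between the stopped laws is at most $\tau^2\Lambda^2$ nats. By Pinsker's inequality, their total variation distance is at most $\tau\Lambda$.

Let $\mathbb P$ and $\mathbb P'$ be the laws of the original procedure on the two inputs. For any event $\mathcal A$,
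$$\mathbb P(\mathcal A)\le p+\mathbb P(\mathcal A\text{ and no stop})\le p+\tau\Lambda+\mathbb P'(\mathcal A).\qquad∎$$

*Proof of Lemma 5:* Whiten $\mathbf y$, and write $x=\mathbf c^H\mathbf y+\epsilon$, with $\epsilon\sim\mathcal{CN}(0,e)$ independent of $\mathbf y$. Let $\mathbf Y$ be the $d\times(d+a)$ sample matrix. The residual is the projection of the samples of $\epsilon$ onto an independent subspace of dimension $a$. This gives the law of $\hat e$. For $d=0$ nothing more is needed, with the convention $\xi_2=0$.

Otherwise, given $\mathbf Y$, the coefficient error is $\mathcal{CN}(\mathbf 0,e(\mathbf Y\mathbf Y^H)^{-1})$, and its squared norm is the excess MSE. By unitary invariance, this squared norm is distributed as $e\,\xi_2[(\mathbf Y\mathbf Y^H)^{-1}]_{11}$, with $\xi_2$ independent of $\mathbf Y$. The reciprocal of that diagonal entry is the squared distance from the first row of $\mathbf Y$ to the span of the other rows. It is a gamma variable of shape $a+1$. ∎
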